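# Robust Solution Sets of Convex Programs without Concavity or Constraint Qualifications: A Sharp Count of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the set $S$ of robust optimal solutions of a convex program in $\mathbb R^n$ whose data depend continuously on parameters from compact uncertainty sets. Jeyakumar, Lee and Li described $S$ by Lagrange multipliers, assuming Slater's condition and concavity in the parameters. We give a description by a finite chain of multipliers that needs neither assumption and also determines the affine hull and the relative interior of $S$. The topology of the sets of worst-case parameters controls how many scenarios the chain needs. Suppose that, near a given solution, these sets for the $i$th function have trivial reduced Čech cohomology up to degree $\kappa_i-2$, which is no restriction when $\kappa_i=1$. Then the numbers $p_i$ of scenarios can be chosen so that $\sum_i\kappa_i(p_i-1)\le n-\dim S$. We show that this bound is sharp for all values of the $\kappa_i$, and we apply the results to two classes of uncertain convex quadratic programs.

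**Keywords** Robust optimization · optimal solution set · Lagrange multipliers · facial reduction · worst-case scenarios · Vietoris–Begle theorem

**AMS Classification** 90C25, 90C34, 90C46, 52A35

## 1 Introduction

One solution of a convex program carries much information about all the others. Mangasarian [1] expressed this through subgradients of the objective function. Descriptions through Lagrange multipliers followed, for cone-constrained programs [2] and for infinite programs [3].

For programs with uncertain data, the corresponding result is due to Jeyakumar, Lee and Li [4, Theorem 3.2]. It describes the robust solution set by one solution, one multiplier vector and one scenario (that is, one value of the uncertain parameter) for each function. It assumes that a strictly feasible point exists, that the uncertainty sets are convex and that all functions are concave in the parameters. Later papers [5–7] replace strict feasibility by weaker qualification conditions, under which a Lagrange multiplier still exists. Without concavity, a single scenario need not suffice [4, Example 2.1].

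This paper has two aims. The first is to characterize the robust solution set $S$ assuming only continuity, convexity in the decision variable and compactness of the uncertainty sets. The multipliers are then arranged in $r$ successive levels, and they involve the set $J$ of those functions that are active at every solution, the objective included.

The second aim is to find how many scenarios are needed. Suppose that, near the given solution, the worst-case sets of the $i$th function have trivial reduced cohomology up to degree $\kappa_i-2$. Thus $\kappa_i=1$ is always allowed, $\kappa_i=2$ means connectedness, and every $\kappa_i$ is allowed for contractible sets. Theorem 3.2 shows that the numbers $p_i$ of scenarios can be chosen with
$$\sum_{i\in J}\kappa_i(p_i-1)\ \le\ n-\dim S-(|J|-r),\qquad r\le |J|. \tag{1}$$
Theorem 4.1 shows that (1) is best possible for all values of its parameters. For an unconstrained problem, for instance, the exact worst-case number of scenarios is $\lfloor (n-\dim S)/\kappa_0\rfloor+1$. Concavity makes the worst-case sets convex, so that all $p_i=1$, and Slater's condition makes one level sufficient. This special case is the theorem of [4].

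We use several earlier ideas. The levels come from the reduction methods of Ben-Tal, Ben-Israel and Zlobec [8] and of Borwein and Wolkowicz [9]. The bound of $n+1$ scenarios for convex minimax problems goes back to [10, 11]. At the other extreme, contractible or acyclic sets of maximizers are known to yield equilibria and convexity [12–14]. Chandrasekaran, Duff, Rodriguez and Shu [15] recently derived hidden convexity from continuous selections of maximizers. Our Lemma 2.1 adapts the fibrewise join argument of Bárány and Karasev [16, Section 5], who use it for fibres that are merely nonempty. Counting face dimensions at an extreme point is the standard device behind the Shapley–Folkman lemma [17]. What is new, to the best of our knowledge, is the representation of the faces of a subdifferential in Theorem 2.1, the resulting characterization of $S$ with the joint bound (1), and the sharpness of this bound.

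Section 2 proves the subdifferential representation and constructs the multipliers. Section 3 characterizes the robust solution set, and Section 4 establishes sharpness. Section 5 treats uncertain convex quadratic programs. Section 6 concludes.

## 2 Preliminaries

We write $\operatorname{ri}C$, $\operatorname{aff}C$ and $\operatorname{conv}C$ for the relative interior, the affine hull and the convex hull of a set $C$. The normal cone of a convex set $C$ at $a\in C$ is $N_C(a)$. The symbol $\partial_x$ denotes the convex subdifferential in the first variable, and $\Delta_p:=\{\mu\in\mathbb R^p_+:\sum_j\mu_j=1\}$. Recall that a point of a convex set lies in the relative interior of the smallest face containing it.

Let $\tilde H^j$ denote reduced Čech cohomology with coefficients in a fixed field. For an integer $\kappa\ge1$, a nonempty compact metric space $X$ has *property* $(H_\kappa)$ if $\tilde H^j(X)=0$ for $0\le j\le\kappa-2$. Property $(H_1)$ always holds, and $(H_2)$ is connectedness. A contractible space has $(H_\kappa)$ for every $\kappa$. We use two standard facts about nonempty compact metric spaces.

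* **(T1)** (Vietoris–Begle [18, Theorem 6.9.15].) Let $q:X'\to X$ be a continuous surjection whose fibres have $\tilde H^j=0$ for $0\le j<e$. Then $q^*:\tilde H^j(X)\to\tilde H^j(X')$ is an isomorphism for $0\le j<e$.
* **(T2)** The join $X*Y$ is connected, and $\tilde H^{j+1}(X*Y)\cong\bigoplus_{k+l=j}\tilde H^k(X)\otimes\tilde H^l(Y)$. This follows from the Mayer–Vietoris sequence of the two halves of the join and the Künneth formula for compact spaces [19, Section II.15]. Hence the join of $p$ spaces with property $(H_\kappa)$ has property $(H_{p\kappa})$.

**Lemma 2.1.** *Let $B$ be a closed ball centred at the origin of a Euclidean space $L$ of dimension $e\ge1$, and let $Y$ be a compact metric space. Let $\Phi\subseteq B\times Y$ be closed, and suppose that each fibre $\Phi(x)$, $x\in B$, is nonempty and has property $(H_\kappa)$. Let $\pi:\Phi\to L$ be continuous, with $\langle\pi(x,y),x\rangle>0$ whenever $x$ lies on the boundary sphere of $B$. If $p\kappa>e$, then there exist $x\in B$, $y_1,\dots,y_p\in\Phi(x)$ and $\mu\in\Delta_p$ such that $\sum_j\mu_j\pi(x,y_j)=0$.*

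*Proof.* The points of the $p$-fold join $Y^{*p}$ are formal combinations $\mu_1y_1\oplus\dots\oplus\mu_py_p$, in which $y_j$ is ignored when $\mu_j=0$. Let
$$\Gamma:=\{(x,\mu_1y_1\oplus\dots\oplus\mu_py_p):x\in B,\ \mu\in\Delta_p,\ y_j\in\Phi(x)\}\subseteq B\times Y^{*p}.$$
This is a quotient of the compact set of all such tuples $(x,\mu,y_1,\dots,y_p)$. So $\Gamma$ is compact, and $V:=\sum_j\mu_j\pi(x,y_j)$ is continuous on $\Gamma$.

The projection $q:\Gamma\to B$ has fibres $\Phi(x)^{*p}$. By (T2), their reduced cohomology vanishes up to degree $p\kappa-2\ge e-1$. Let $\Sigma$ be the boundary sphere of $B$, let $\Gamma_0:=q^{-1}(\Sigma)$, and let $q_0:\Gamma_0\to\Sigma$ be the restriction of $q$. By (T1), $\tilde H^{e-1}(\Gamma)=0$ and $q_0^*$ is an isomorphism in degree $e-1$.

Suppose that $V$ has no zero. On $\Gamma_0$ we have $\langle(1-s)V+sx,x\rangle>0$ for all $s\in[0,1]$. Hence $V|_{\Gamma_0}$ is homotopic in $L\setminus\{0\}$ to $q_0$ followed by the inclusion $\Sigma\subseteq L\setminus\{0\}$. It therefore induces an injective map on $\tilde H^{e-1}(L\setminus\{0\})\ne0$. But this map factors through $\tilde H^{e-1}(\Gamma)=0$, a contradiction. □

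Let $T$ be a nonempty compact subset of a Euclidean space, and let $g:\mathbb R^n\times T\to\mathbb R$ be continuous and convex in its first variable. Put
$$G(x):=\max_{t\in T}g(x,t),\qquad T(x):=\{t\in T:g(x,t)=G(x)\},\qquad A(x):=\bigcup_{t\in T(x)}\partial_xg(x,t).$$
We call $T(x)$ the *worst-case set* at $x$. It is known that $\partial G(x)=\operatorname{conv}A(x)$ [20, Theorem VI.4.4.2].

Let $A^{p}(x)$ be the set of convex combinations of at most $p$ points of $A(x)$. By continuity, the set $\{(x,t,z):t\in T(x),\ z\in\partial_xg(x,t)\}$ is closed. Since $T$ is compact and $\partial G$ is locally bounded, the maps $A$ and $A^p$ have closed graphs and compact values.

**Definition 2.1. (Regularity)** The function $g$ is *$\kappa$-regular at $a$* if there is a neighbourhood $\Omega$ of $a$ such that either $T(x)$ has property $(H_\kappa)$ for all $x\in\Omega$, or $A(x)$ has property $(H_\kappa)$ for all $x\in\Omega$.

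Every $g$ is $1$-regular. If $T$ is convex and each $g(x,\cdot)$ is concave, or only quasi-concave, then each $T(x)$ is convex and $g$ is $\kappa$-regular for every $\kappa$.

**Theorem 2.1. (Representation of faces of the subdifferential)** *Let $g$ be $\kappa$-regular at $a$, and let $w$ belong to a face of $\partial G(a)$ of dimension $e$. Then $w\in A^p(a)$ with $p=\lfloor e/\kappa\rfloor+1$.*

*Proof.* We may assume that the face, $E$ say, is the smallest one containing $w$. After translating $x$ and subtracting an affine function from $g$, we may also assume that $a=0$, $w=0$ and $G(0)=0$. If $e=0$, then $0$ is an extreme point of $\operatorname{conv}A(0)$, and so $0\in A(0)$.

Now let $e\ge1$ and $L:=\operatorname{span}E$. Since $0\in\operatorname{ri}E$ and $E\subseteq\partial G(0)$, there is $c>0$ such that
$$G(y+x)\ge\max_{z\in E}\langle z,x\rangle\ge c\|x\|\qquad\text{for all }x\in L,\ y\in L^\perp. \tag{2}$$
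We shall apply Lemma 2.1 on suitable translates of $L$.

*Step 1: choice of the translates.* Define $\psi(y):=\inf_{x\in L}G(y+x)$ for $y\in L^\perp$. This is a finite convex function on $L^\perp$ with $\psi\ge0=\psi(0)$, so $0\in\partial\psi(0)$. If $z\in\partial\psi(0)\subseteq L^\perp$, then $G(y+x)\ge\psi(y)\ge\langle z,y+x\rangle$. Hence $\partial\psi(0)\subseteq\partial G(0)\cap L^\perp$.

If $0$ lies in an open segment with endpoints in $\partial\psi(0)$, both endpoints belong to the face $E\subseteq L$, and so both vanish. Thus $0$ is an extreme point of $\partial\psi(0)$. By [21, Theorem 25.6], $\partial\psi(0)$ is the convex hull of the compact set of limits of gradients of $\psi$ at points tending to $0$. Consequently, there are points $y_\nu\to0$ in $L^\perp$ at which $\psi$ is differentiable and $\nabla\psi(y_\nu)\to0$. (If $L^\perp=\{0\}$, take $y_\nu=0$.)

*Step 2: application of the lemma.* Choose $\rho>0$ such that $\Omega$ contains the closed ball of radius $2\rho$ about $0$, and let $B:=\{x\in L:\|x\|\le\rho\}$. Fix $\nu$ so large that $\|y_\nu\|\le\rho$ and $G(y_\nu)<c\rho$. If $x\in L$, $\|x\|=\rho$ and $z\in\partial G(y_\nu+x)$, then (2) gives
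$$\langle z,x\rangle\ge G(y_\nu+x)-G(y_\nu)>0.$$

In the second case of Definition 2.1, put $\Phi(x):=A(y_\nu+x)$. In the first case, put
$$\Phi(x):=\{(t,z):t\in T(y_\nu+x),\ z\in\partial_xg(y_\nu+x,t)\}.$$
The latter set projects onto $T(y_\nu+x)$ with nonempty compact convex fibres, so it has property $(H_\kappa)$ by (T1). In both cases $\Phi$ has a compact graph over $B$. Let $\pi$ be the orthogonal projection of $z$ onto $L$. Since $p\kappa>e$, Lemma 2.1 provides $x_\nu\in B$ and
$$z_\nu\in A^p(y_\nu+x_\nu)\cap L^\perp.$$

*Step 3: passage to the limit.* As $z_\nu\in\partial G(y_\nu+x_\nu)\cap L^\perp$, we have
$$G(y+x)\ge G(y_\nu+x_\nu)+\langle z_\nu,y-y_\nu\rangle\qquad\text{for all }x\in L,\ y\in L^\perp.$$
Taking $y=y_\nu$ gives $G(y_\nu+x_\nu)=\psi(y_\nu)\le G(y_\nu)$, so $x_\nu\to0$ by (2). Taking the infimum over $x$ then gives $z_\nu\in\partial\psi(y_\nu)$, so $z_\nu=\nabla\psi(y_\nu)\to0$. The graph of $A^p$ is closed, and hence $0\in A^p(0)$. □

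**Remark 2.1.** In [4, Lemma 2.1], concavity is used to prove that $\partial G(x)=A(x)$. This identity holds throughout an open set if and only if $g$ is $(n+1)$-regular at each point of that set. Sufficiency follows from Theorem 2.1, and necessity holds because $\partial G(x)$ is convex.

The next example shows that a condition at the point $a$ alone would not be enough.

**Example 2.1. (Failure without a neighbourhood)** Let $n\ge2$, and let $b_0,\dots,b_n$ be the vertices of a simplex in $\mathbb R^n$ with centroid $0$. Let $\gamma$ map $T=[0,1]$ continuously onto $\bigcup_{l=1}^n[b_0,b_l]$, and put $g(x,t):=\langle x,\gamma(t)\rangle$. Both $T(0)=T$ and $A(0)=\gamma(T)$ are contractible. However, the point $0\in\partial G(0)$ is not in $A^{n-1}(0)$, because all its barycentric coordinates are positive.

We now turn to the uncertain convex program whose robust counterpart is
$$(RP)\qquad\min_{x\in\mathbb R^n}\ \max_{u\in\mathcal U}f(x,u)\quad\text{s.t.}\quad g_i(x,v_i)\le0\quad\forall v_i\in\mathcal V_i,\ i=1,\dots,m.$$
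Its feasible set $F$ is the *robust feasible set*, and its set of minimizers $S$ is the *robust solution set*.

**Assumption 2.1.** *Throughout the paper, $\mathcal U$ and the $\mathcal V_i$ are nonempty compact subsets of Euclidean spaces. The functions $f$ and $g_i$ are real-valued, jointly continuous and convex in $x\in\mathbb R^n$.*

Given $a\in F$, we treat the objective as one more constraint. Put $I:=\{0,\dots,m\}$, $T_0:=\mathcal U$, $T_i:=\mathcal V_i$ for $i\ge1$, and
$$g_0(x,u):=f(x,u)-\max_{u'\in\mathcal U}f(a,u').$$
Define $G_i$, $T_i(x)$ and $A_i(x)$ from $g_i$ as above. Then $G_i(a)\le0$ for all $i\in I$, and
$$S=\{x:G_i(x)\le0,\ i\in I\}\qquad\text{whenever }a\in S. \tag{3}$$
Given disjoint nonempty sets $I_1,\dots,I_r\subseteq I$, called *levels*, we write $J:=I_1\cup\dots\cup I_r$ and
$$C_0:=\mathbb R^n,\qquad C_k:=\{x\in C_{k-1}:G_i(x)\le0,\ i\in I_k\}. \tag{4}$$
Each $C_k$ is a closed convex set containing $a$.

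**Definition 2.2. (Multiplier chains)** A *multiplier chain* at $a\in F$ consists of levels $I_1,\dots,I_r$ and, for each $i\in J$, of $p_i\ge1$ triples $(\lambda_{ij},t_{ij},w_{ij})$, $j=1,\dots,p_i$, such that
$$\lambda_{ij}>0,\qquad t_{ij}\in T_i,\qquad g_i(a,t_{ij})=0,\qquad w_{ij}\in\partial_xg_i(a,t_{ij}),$$
and
$$0\in\sum_{i\in I_k}\sum_{j=1}^{p_i}\lambda_{ij}w_{ij}+N_{C_{k-1}}(a),\qquad k=1,\dots,r. \tag{5}$$
The chain is *complete* if some $\hat x\in C_r$ satisfies $G_i(\hat x)<0$ for all $i\in I\setminus J$.

A chain with $r=1$ and $0\in I_1$ is an ordinary Karush–Kuhn–Tucker system. The following proposition constructs the levels while keeping the subgradients in faces of small dimension.

**Proposition 2.1. (Multipliers in small faces)** *Let $a\in S$. There exist levels $I_1,\dots,I_r$ with $0\in J$, and $\lambda_i>0$, $z_i\in\partial G_i(a)$ for $i\in J$, with the following properties.*

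*(a) For each $k$, we have $G_i(a)=0$ for $i\in I_k$, and $-\sum_{i\in I_k}\lambda_iz_i\in N_{C_{k-1}}(a)$.*

*(b) Some $\hat x\in C_r$ satisfies $G_i(\hat x)<0$ for all $i\in I\setminus J$.*

*(c) If $e_i$ is the dimension of the smallest face of $\partial G_i(a)$ containing $z_i$, then*
$$\sum_{i\in I_k}(e_i+1)\le\dim C_{k-1}-\dim C_k+1,\qquad k=1,\dots,r.$$

*Proof.* Suppose that $I_1,\dots,I_{k-1}$ have been chosen, and let $R$ be the set of unused indices. If some $\hat x\in C_{k-1}$ satisfies $G_i(\hat x)<0$ for all $i\in R$, we stop; this includes the case $R=\emptyset$. When we stop, $0\notin R$, since otherwise $\hat x$ would be a feasible point better than $a$.

If we do not stop, $\max_{i\in R}G_i$ is nonnegative on $C_{k-1}$ and so attains its minimum value $0$ over this set at $a$. Let $R_0:=\{i\in R:G_i(a)=0\}$. By the optimality condition for this minimum, the compact convex set
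$$M:=\Big\{(\lambda_i,\zeta_i)_{i\in R_0}:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \zeta_i\in\lambda_i\partial G_i(a),\ -\sum_i\zeta_i\in N_{C_{k-1}}(a)\Big\}$$
is nonempty. Take an extreme point of $M$, and put $I_k:=\{i\in R_0:\lambda_i>0\}$ and $z_i:=\zeta_i/\lambda_i$ for $i\in I_k$. Then (a) holds. Since $I_k\neq\emptyset$, the process stops after at most $m+1$ steps, and (b) holds.

To prove (c), let $E_i$ be the smallest face of $\partial G_i(a)$ containing $z_i$, and let $\Lambda_k:=\operatorname{span}(C_k-a)$. Take $x\in C_k$. For $i\in I_k$ and $z\in E_i$, we have $\langle z,x-a\rangle\le G_i(x)\le0$. On the other hand, $\sum_{i\in I_k}\lambda_i\langle z_i,x-a\rangle\ge0$ by (a). Hence $\langle z_i,x-a\rangle=0$. As $z_i\in\operatorname{ri}E_i$, the nonpositive function $\langle\cdot,x-a\rangle$ vanishes on all of $E_i$. Thus $E_i\subseteq\Lambda_k^\perp$.

The space $W_i:=\operatorname{span}(\{1\}\times E_i)$ has dimension $e_i+1$. Relative to $W_i$, the point $(\lambda_i,\zeta_i)$ is interior to the cone generated by $\{1\}\times E_i$. Consider the linear map
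$$\Psi:\prod_{i\in I_k}W_i\to\mathbb R\times(\Lambda_k^\perp/\Lambda_{k-1}^\perp),\qquad(\alpha_i,\eta_i)_i\mapsto\Big(\sum_i\alpha_i,\ \sum_i\eta_i+\Lambda_{k-1}^\perp\Big).$$
Since $N_{C_{k-1}}(a)+\Lambda_{k-1}^\perp=N_{C_{k-1}}(a)$, a small element of $\ker\Psi$ can be added to or subtracted from the chosen point without leaving $M$. By extremality, $\Psi$ is injective. Comparing dimensions gives (c). □

## 3 Characterizations of Solution Sets

We first extend the constant Lagrangian property of [2, 4] to every level of a chain. The Lagrangian of level $k$ is
$$L_k(x):=\sum_{i\in I_k}\sum_{j=1}^{p_i}\lambda_{ij}g_i(x,t_{ij}).$$

**Theorem 3.1. (Constant Lagrangians along a chain)** *Consider a multiplier chain at $a\in F$, and let $1\le k\le r$. Then $L_k\ge0$ on $C_{k-1}$ and $L_k=0$ on $C_k$. For $x\in C_k$, $i\in I_k$ and $1\le j\le p_i$,*
$$G_i(x)=g_i(x,t_{ij})=0,\qquad\langle w_{ij},x-a\rangle=0,\qquad w_{ij}\in\partial_xg_i(x,t_{ij}). \tag{6}$$
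*In particular,*
$$C_k=\{x\in C_{k-1}:\ t_{ij}\in T_i(x),\ g_i(x,t_{ij})=0\ \text{ for } i\in I_k,\ 1\le j\le p_i\}.$$

*Proof.* For $x\in C_{k-1}$, the subgradient inequality and (5) give
$$L_k(x)\ge\sum_{i\in I_k}\sum_j\lambda_{ij}\langle w_{ij},x-a\rangle\ge0.$$
If $x\in C_k$, we also have
$$0\ge G_i(x)\ge g_i(x,t_{ij})\ge\langle w_{ij},x-a\rangle.$$
The weights are positive, so all these quantities vanish. It follows that, for every $y\in\mathbb R^n$,
$$g_i(y,t_{ij})\ge\langle w_{ij},y-a\rangle=g_i(x,t_{ij})+\langle w_{ij},y-x\rangle.$$
This proves (6). The formula for $C_k$ follows from (4) and (6). □

We can now prove the main result. The choice $\kappa_i=1$ is always available, so the regularity hypothesis excludes no problem satisfying Assumption 2.1.

**Theorem 3.2. (Multiplier characterization of the robust solution set)** *Let $a\in F$, and let $g_i$ be $\kappa_i$-regular at $a$ for each $i\in I$.*

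*(i) The point $a$ belongs to $S$ if and only if there is a multiplier chain at $a$ with $0\in J$. For every such chain,*
$$\begin{aligned}S=\{x\in F:\ &f(x,t_{0j})=\max_{u\in\mathcal U}f(x,u)\ \text{ for all } j,\\&g_i(x,t_{ij})=0\ \text{ for } i\in J\setminus\{0\}\text{ and all } j,\\&w_{ij}\in\partial_xg_i(x,t_{ij}),\ \langle w_{ij},x-a\rangle=0\ \text{ for } i\in J\text{ and all } j\}.\end{aligned} \tag{7}$$

*(ii) If $a\in S$, then every complete chain at $a$ satisfies*
$$J=\{i\in I:G_i=0\text{ on }S\},\qquad S=\{x\in C_r:G_i(x)\le0,\ i\notin J\},$$
$$\operatorname{aff}S=\operatorname{aff}C_r,\qquad\operatorname{ri}S=\{x\in\operatorname{ri}C_r:G_i(x)<0,\ i\notin J\}.$$

*(iii) If $a\in S$, then there is a complete chain at $a$ such that*
$$\sum_{i\in I_k}\big(\kappa_i(p_i-1)+1\big)\le\dim C_{k-1}-\dim C_k+1,\qquad k=1,\dots,r. \tag{8}$$
*This chain satisfies (1). In particular, $p_i=1$ for each $i\in J$ with $\kappa_i>n-\dim S$.*

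*Proof.* Let $a\in S$, and take the data of Proposition 2.1. By Theorem 2.1, for each $i\in J$ we can write
$$z_i=\sum_{j=1}^{p_i}\mu_{ij}w_{ij},\qquad\mu_{ij}>0,\quad\sum_j\mu_{ij}=1,\quad w_{ij}\in\partial_xg_i(a,t_{ij}),\quad t_{ij}\in T_i(a),$$
with $\kappa_i(p_i-1)\le e_i$. Then $g_i(a,t_{ij})=G_i(a)=0$. Setting $\lambda_{ij}:=\lambda_i\mu_{ij}$, we obtain a complete chain with $0\in J$ that satisfies (8). This proves the necessity in (i) and the first assertion of (iii).

Conversely, take any chain at $a\in F$ with $0\in J$. Every $y\in F$ with $G_0(y)\le0$ belongs to $C_r$, and so $G_0(y)=0$ by Theorem 3.1. Hence $a\in S$. By (3), $S\subseteq C_r$, and (6) gives the inclusion $\subseteq$ in (7).

If $x$ belongs to the right-hand side of (7), then
$$\max_{u\in\mathcal U}f(a,u)=f(a,t_{01})\ge f(x,t_{01})+\langle w_{01},a-x\rangle=\max_{u\in\mathcal U}f(x,u).$$
As $x\in F$, this shows that $x\in S$, and (i) is proved.

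Next, let $a\in S$ and take a complete chain. The formula for $S$ in (ii) follows from (3) and (4). It shows that $\hat x\in S$, so $G_i$ does not vanish on $S$ when $i\notin J$. For $i\in J$, it vanishes on $S$ by (6). This proves the formula for $J$.

If $J=I$, then $S=C_r$ and (ii) is proved. Otherwise, let $H:=\max_{i\notin J}G_i$. The set $\{H<0\}$ is the interior of $\{H\le0\}$ and contains $\hat x\in C_r$, so it meets $\operatorname{ri}C_r$. Therefore $S=C_r\cap\{H\le0\}$ has the same affine hull as $C_r$, and the formula for $\operatorname{ri}S$ follows from [21, Theorem 6.5].

Finally, summing (8) over $k$ and using $\dim C_r=\dim S$, we obtain (1). The last assertion of (iii) follows because $r\le|J|$. □

**Corollary 3.1. (One scenario for each function)** *Let $a\in S$. Suppose that the sets $T_i(x)$ are contractible for all $i\in I$ and all $x$ near $a$. This holds, for example, if the uncertainty sets are convex and the functions are quasi-concave in the parameters. Then (7) and the formulas of Theorem 3.2(ii) hold for a complete chain with all $p_i=1$.*

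*Proof.* Apply Theorem 3.2 with all $\kappa_i=n+1$. □

**Corollary 3.2. (Strictly feasible programs)** *Let $a\in S$, and let each $g_i$ be $\kappa_i$-regular at $a$. Suppose that some $x_0$ satisfies $g_i(x_0,v_i)<0$ for all $v_i\in\mathcal V_i$ and $i=1,\dots,m$. Then (7) holds for a chain with a single level $J\ni0$ such that*
$$\sum_{j}\lambda_{0j}=1,\qquad\sum_{i\in J}\sum_j\lambda_{ij}w_{ij}=0,\qquad\sum_{i\in J}\big(\kappa_i(p_i-1)+1\big)\le n-\dim S+1.$$
*Moreover, the optimal value of (RP) is unchanged if only the scenarios $t_{ij}$ of this chain are retained.*

*Proof.* Take the chain of Theorem 3.2(iii). If $0\notin I_1$, then $x_0\in C_1$, which contradicts (6). So the first level alone is a chain containing the index $0$, and we may rescale its weights. The bound follows from (8) and $S\subseteq C_1$.

If $x$ satisfies the retained constraints, then $\max_jg_0(x,t_{0j})\ge L_1(x)\ge0$. Equality holds at $x=a$, which proves the last assertion. □

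Under the hypotheses of [4, Theorem 3.2], Corollary 3.2 applies with all $\kappa_i=n+1$ and gives the multipliers of that paper. Conversely, any such multipliers form a chain with one level, so Theorem 3.2(i) recovers the characterization given there.

We end the section with a problem for which both hypotheses of [4] fail and no ordinary multiplier exists.

**Example 3.1.** In $\mathbb R^4$, let $f(x,u)=x_1+(x_3-u)^2$ with $u\in[0,1]$, and let
$$g_1(x,v)=x_1\cos v+x_2\sin v-1\quad(v\in[0,\pi]),\qquad g_2(x)=1-x_2,\qquad g_3(x)=x_4^2-1.$$
The first two constraints force $(x_1,x_2)=(0,1)$, and $a=(0,1,\tfrac12,0)$ is a robust solution.

The active constraint gradients at $a$ are $(0,1,0,0)$, for $v=\pi/2$, and $(0,-1,0,0)$. The worst-case gradients of $f$ are $(1,0,1,0)$ and $(1,0,-1,0)$, for $u=0$ and $u=1$. Comparing first coordinates shows that no Karush–Kuhn–Tucker system exists at $a$, however many scenarios are used.

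Take $I_1=\{1,2\}$ with unit weights, so that $C_1=\{(0,1)\}\times\mathbb R^2$. Then take $I_2=\{0\}$ with the scenarios $u=0,1$ and weights $\tfrac12,\tfrac12$. Condition (5) holds because $(-1,0,0,0)\in N_{C_1}(a)$. We obtain $C_2=\{(0,1,\tfrac12)\}\times\mathbb R$, and the chain is complete with $\hat x=a$. Theorem 3.2 gives $\operatorname{aff}S=C_2$ and $S=\{(0,1,\tfrac12)\}\times[-1,1]$.

## 4 Sharpness of the Number of Scenarios

In this section, we show that (1) cannot be improved, even for convex uncertainty sets and polynomial data that are affine in $x$.

**Theorem 4.1. (Lower bound on the number of scenarios)** *Let $I$ be partitioned into nonempty blocks $D_1,\dots,D_\rho$. Let $\kappa_i,N_i\ge1$ and $s\ge0$ be integers with $n:=s+\sum_{i\in I}N_i-\rho\ge1$. There is a problem (RP) in $\mathbb R^n$, with simplices as uncertainty sets and with polynomial data affine in $x$, such that:*

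*(a) $0\in S$, $\dim S=s$, and each $g_i$ is $\kappa_i$-regular at every point;*

*(b) every chain at $0$ has $r\le\rho$ and $p_i\ge\lceil N_i/\kappa_i\rceil$ for $i\in J$, and every complete chain has $J=I$;*

*(c) if $\rho=1$, the problem is strictly feasible and every chain at $0$ has $J=I$.*

*Proof.* Put $d_h:=\sum_{i\in D_h}N_i-1$, and write $x=(x^0,x^1,\dots,x^\rho)$ with $x^0\in\mathbb R^s$ and $x^h\in\mathbb R^{d_h}$. Let $b_{il}$, for $i\in D_h$ and $1\le l\le N_i$, be the vertices of a simplex in $\mathbb R^{d_h}$ with centroid $0$. These vectors span $\mathbb R^{d_h}$, and a linear combination of them vanishes exactly when all its coefficients are equal.

For $i\in D_h$, let $T_i:=\Delta_{N_i}$ and
$$g_i(x,t):=\sum_{l=1}^{N_i}t_l\langle b_{il},x^h\rangle-\sigma_{\kappa_i+1}(t),\qquad f:=g_0.$$
Here $\sigma_{\kappa+1}$ is the elementary symmetric polynomial of degree $\kappa+1$, taken to be zero if there are at most $\kappa$ variables. On the simplex it is nonnegative, and it vanishes exactly at the points with at most $\kappa$ nonzero coordinates.

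It follows that $G_i(x)=\max_l\langle b_{il},x^h\rangle$, and that $T_i(x)$ is the $(\kappa_i-1)$-skeleton of the face of $\Delta_{N_i}$ spanned by the maximizing vertices. This skeleton has the cohomology of a simplex in degrees up to $\kappa_i-2$, so $g_i$ is $\kappa_i$-regular.

Since the vertices in each block sum to zero,
$$G_i(x)\le0\ \text{ for all }i\in D_h\quad\Longleftrightarrow\quad x^h=0. \tag{9}$$
Hence $0\in S=\mathbb R^s\times\{0\}$, which proves (a). All the $G_i$ vanish on $S$, so complete chains have $J=I$.

Now take any chain at $0$. We show by induction that each level is a union of blocks. Suppose that this holds for the levels before $I_k$. By (9), $C_{k-1}$ is the subspace on which the components $x^h$ of the blocks already used vanish.

Let $D_h$ meet $I_k$. This block has not been used, so the $x^h$-component of (5) reads
$$\sum_{i\in D_h}\sum_{l=1}^{N_i}c_{il}b_{il}=0,$$
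where $c_{il}:=\sum_j\lambda_{ij}(t_{ij})_l$ for $i\in I_k$, and $c_{il}:=0$ otherwise. These coefficients are nonnegative and not all zero, so they are all equal and positive. Therefore $D_h\subseteq I_k$, which completes the induction and shows that $r\le\rho$.

Moreover, for each $i\in D_h$, the supports of $t_{i1},\dots,t_{ip_i}$ cover $\{1,\dots,N_i\}$. As $g_i(0,t_{ij})=0$, each support has at most $\kappa_i$ elements. Hence $\kappa_ip_i\ge N_i$, and (b) follows.

If $\rho=1$, the same argument gives $J=I$ for every chain. The vectors $b_{il}$ with $i\ge1$ omit at least one vertex and are therefore linearly independent. So some $x$ satisfies $\langle b_{il},x^1\rangle<0$ for all of them, which proves (c). □

**Remark 4.1.** Given any integers $\bar p_i\ge1$, take $N_i=\kappa_i(\bar p_i-1)+1$. Every complete chain then has $p_i\ge\bar p_i$ for all $i$, and
$$\sum_{i\in J}\kappa_i(p_i-1)\ge n-s-(|J|-\rho)\ge n-\dim S-(|J|-r).$$
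Thus (1) is attained for every choice of the $\kappa_i$, the $p_i$, the number of levels and the dimension of $S$. The case $\rho=1$ shows that Corollary 3.2 is sharp. The case $m=0$, $N_0=n-s+1$ shows that an unconstrained problem may need $\lfloor(n-s)/\kappa_0\rfloor+1$ scenarios.

## 5 Solution Sets of Uncertain Convex Quadratic Programs

We now specialize to functions
$$g_i(x,t)=\tfrac12\langle x,Q_i(t)x\rangle+\langle b_i(t),x\rangle+\gamma_i(t),\qquad i\in I,$$
where the coefficients are continuous and $Q_i(t)$ is symmetric and positive semidefinite for $t\in T_i$. The conditions in the last line of (7) are now linear equations, and they imply that $g_i(x,t_{ij})=0$. So, for every chain at $a$ with $0\in J$,
$$\begin{aligned}S=\{x\in F:\ &t_{0j}\in T_0(x)\ \text{ for all } j,\quad Q_i(t_{ij})(x-a)=0,\\&\langle Q_i(t_{ij})a+b_i(t_{ij}),x-a\rangle=0\ \text{ for } i\in J\text{ and all } j\}.\end{aligned} \tag{10}$$
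We bound the number of scenarios in (10) for two kinds of uncertainty not covered by [4]. Neither result assumes strict feasibility.

### Orthonormal frame uncertainty

Suppose that $T_i=\{t\in\mathbb R^{N_i\times q_i}:t^Tt=I_{q_i}\}$ with $N_i\ge q_i$, and that the coefficients are affine in $t$. The case $q_i=1$ is a sphere.

**Theorem 5.1. (Convex QP under orthonormal frame uncertainty)** *In this setting, for each $a\in S$, formula (10) holds for a complete chain with*
$$\sum_{i\in J}(N_i-q_i+1)(p_i-1)\le n-\dim S-(|J|-r).$$

*Proof.* Fix $i$ and $x$, drop the index $i$, and write $g(x,t)=c+\operatorname{tr}(B^Tt)$. Let $B=UDV^T$ be a compact singular value decomposition, of rank $\ell$. The maximizers are the frames $t$ with $tV=U$.

This set is homeomorphic to the Stiefel manifold of orthonormal $(q-\ell)$-frames in $\mathbb R^{N-\ell}$, which is a point if $\ell=q$. That manifold is $(N-q-1)$-connected [22, Example 4.53]. Hence $g$ is $(N-q+1)$-regular, and Theorem 3.2 applies. □

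In particular, one frame suffices for the $i$th function when $n-\dim S\le N_i-q_i$. This threshold matches the one found by Song and Xia [23] for exact convex relaxations of linear programs on Stiefel manifolds. Theorem 5.1 also bounds the number of frames beyond the threshold.

### Ellipsoidal uncertainty entering quadratically

Suppose next that each $T_i$ is a Euclidean unit ball and that the coefficients are polynomials of degree at most two in $t$. Robust least squares problems are of this type. The worst-case sets may now be disconnected. However, Proposition 2.1 can be combined with Pataki's rank argument [24] to give a bound of square-root order for each function.

**Theorem 5.2. (Convex QP under nonconcave ellipsoidal uncertainty)** *In this setting, for each $a\in S$, formula (10) holds for a complete chain with*
$$\sum_{i\in J}\frac{p_i(p_i+1)}2\le n-\dim S+r+|J|.$$

*Proof.* Take the data of Proposition 2.1, fix $i\in J$ and drop the index $i$. As in the proof of Theorem 3.2, it suffices to show that $z\in A^p(a)$ for some $p$ with $p(p+1)/2\le e+2$.

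Let $Z(t):=(1,t)(1,t)^T$ and $\mathcal M:=\{Z\succeq0:Z_{00}=1,\ \operatorname{tr}Z\le2\}$. By [25, Proposition 3], a matrix $Z\succeq0$ of rank $p$ with $\operatorname{tr}(DZ)\le0$, where $D$ is symmetric, is a sum of $p$ matrices $y_jy_j^T$ with $y_j^TDy_j\le0$. Taking $D=\operatorname{diag}(-1,1,\dots,1)$, we see that each $Z\in\mathcal M$ of rank $p$ is a convex combination of $p$ matrices $Z(t)$ with $t\in T$.

There are linear maps $\ell$ and $\mathcal L$ with $g(a,t)=\ell(Z(t))$ and $\nabla_xg(a,t)=\mathcal L(Z(t))$. Since $G(a)=0$, we have $\ell\le0$ on $\mathcal M$. The face $\mathcal M_0:=\{Z\in\mathcal M:\ell(Z)=0\}$ is thus the convex hull of the $Z(t)$ with $t\in T(a)$, and $\mathcal L(\mathcal M_0)=\partial G(a)$.

Choose an extreme point $Z$ of $\{Z\in\mathcal M_0:\mathcal L(Z)=z\}$, and let $p$ be its rank. Then $z\in A^p(a)$. The symmetric matrices $H$ with range contained in that of $Z$, and with $H_{00}=\operatorname{tr}H=0$, form a space of dimension at least $p(p+1)/2-2$.

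For such $H$ and small $\varepsilon>0$, the matrices $Z\pm\varepsilon H$ lie in $\mathcal M$, and hence in $\mathcal M_0$. So $z\pm\varepsilon\mathcal L(H)$ lie in the smallest face of $\partial G(a)$ containing $z$. By extremality, $\mathcal L(H)\ne0$ when $H\ne0$. Therefore $p(p+1)/2-2\le e$. □

## 6 Conclusions

For continuous convex data and compact uncertainty sets, we have characterized the robust solution set by finitely many multipliers and scenarios, with no constraint qualification and no concavity. When Slater's condition fails, several levels of multipliers may be required, and the later levels involve normal cones to the sets identified earlier. When concavity fails, several scenarios may be required. Their number is governed by the connectivity of the worst-case sets through the sharp inequality (1).

The proof of Theorem 2.1 is not constructive, and it remains open when a chain satisfying (1) can be computed efficiently. Theorem 5.2 shows that algebraic structure can reduce the count further than connectivity alone. Sharp bounds for data of higher degree in the uncertain parameters would be a natural next step.
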